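# Sign Changes of the Weight in Generalized L¹ Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider single-input control-affine problems with bounded control, fixed endpoints, fixed final time and running cost $|u\psi(x)|$. We ask whether the weight $\psi$ changes sign only finitely many times along the minimizers of a generic problem. The answer is yes in dimensions one and two, and no in every higher dimension. For analytic or generic data, the sign changes along a normal extremal can accumulate only where $\psi$ and its derivatives along both vector fields vanish. Such points generically form a set of codimension three, but minimizers need not avoid it. In each dimension $n\ge3$ we construct a nonempty open set of data (vector fields, weight, endpoints and final time) for which minimizers exist and every minimizer meets this set. On both sides of the meeting time, each minimizer has infinitely many sign changes, bang arcs and zero control arcs.

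**Keywords** Optimal control · sparse control · absolute work · chattering

**Mathematics Subject Classification** 49K15 · 49K30 · 49N60

## 1 Introduction

Costs of the form $\int|u\,\psi(x)|\,dt$ describe a control whose price depends on the state. The main example is the absolute work of a force, where $\psi$ is a velocity [4]. Their minimizers tend to be sparse, that is, the control is switched off on whole intervals. Unlike in the classical $L^1$ problem, there is a hypersurface $\{\psi=0\}$ on which the control is free of charge and the cost is not smooth in the state.

Sufficient optimality conditions for these problems were obtained by Chittaro and Poggiolini, for bang–zero–bang extremals in [7] and for extremals with a singular arc in [8]. Both papers assume that the reference trajectory crosses $\{\psi=0\}$ transversally, hence finitely many times. In [7] each crossing on a bang arc contributes a term to the second variation, and the assumption is described as generic. Recent second order theories [2, 3] treat the unweighted $L^1$ cost and extremals with finitely many regular arcs.

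A given curve can be made transversal to a hypersurface by a small perturbation. A minimizer, however, moves with the data, and it has a reason to stay near $\{\psi=0\}$. In this paper we ask whether the number of crossings is finite for the minimizers of a generic problem, when their structure is not prescribed. The answer is governed by the *characteristic set*
$$\mathcal C=\{\psi=L_{f_0}\psi=L_{f_1}\psi=0\},$$
where $f_0$ is the drift and $f_1$ is the controlled field. We prove the following.

- For analytic or generic data, the sign changes of $\psi$ along a normal extremal accumulate only on $\mathcal C$ (Theorem 3.1).
- In dimension $n\le2$, for generic $(f_0,f_1,\psi)$ and all boundary data, $\psi$ changes sign finitely many times along every minimizer (Theorem 3.2).
- In dimension $n\ge3$ there is a nonempty open set of problems in which every minimizer passes through $\mathcal C$, with infinitely many sign changes and switchings (Theorem 5.1). For $n=3$, all the minimizers of an open set of boundary data pass through one point.

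The last result should be compared with the theory of the Fuller phenomenon [11]. Kupka [13] and Zelikin and Borisov [16] showed that chattering *extremals* of smooth single-input systems persist under perturbation in high enough dimension. As stressed in [1, 5], these results do not show that the persistent extremals are optimal. Optimality is known for Fuller's problem and for perturbations that respect its structure [16]. Chattering in unweighted $L^1$ problems is discussed in [6], and accumulation of crossings for discontinuous differential equations in [12]. Theorem 5.1 concerns global minimizers of a problem with one input, and it allows all small perturbations, including those of the boundary data. We know of no published result of this kind. It relies on the zeros of the weight and makes no claim about the time-optimal problem.

The mechanism is the following. Near a suitable point of $\mathcal C$, the problem looks like a planar one with a slowly varying parameter $\mu$. For $\mu=0$ it is best to rest at the origin. For $\mu\ne0$ a loop of size proportional to $|\mu|$ is cheaper than rest. As $\mu$ crosses zero, a minimizer must therefore oscillate with an amplitude that shrinks to zero and then grows again.

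Several ingredients are borrowed. Storage functions come from turnpike theory [15], and the comparison of loops with equilibria from periodic control [10]. Our treatment of the time constraint imitates the volume-fixing variations used for isoperimetric problems [14].

Section 2 states the problem and the assumptions, and Section 3 proves the finiteness results. Section 4 constructs the open set, and Section 5 proves the main result. Section 6 treats the absolute work. Computations are collected in two appendices.

## 2 Statement of the Problem and Assumptions

### 2.1 Notations

Let $M$ be a smooth $n$-dimensional manifold. We write $L_f\varphi$, or $f\varphi$, for the derivative of a function along a vector field. For $\ell\in T^*M$ we set $F_i(\ell)=\langle\ell,f_i\rangle$ and $F_{01}(\ell)=\langle\ell,[f_0,f_1]\rangle$. The positive and negative parts of $r\in\mathbb R$ are $r_+,r_-\ge0$. A property is *generic* if it holds on a residual set for the Whitney $C^\infty$ topology.

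### 2.2 Statement of the Problem

Given smooth $f_0,f_1,\psi$, two points $x_0,x_f$ and $T>0$, we consider the problem
$$\min\int_0^T|u\,\psi(\xi)|\,dt,\qquad \dot\xi=f_0(\xi)+uf_1(\xi),\quad |u|\le1,\quad \xi(0)=x_0,\quad \xi(T)=x_f. \tag{P}$$

By the nonsmooth maximum principle [9, Theorem 22.26], every minimizer is the projection of an *extremal*. This means that there are $p_0\in\{0,1\}$ and a Lipschitz curve $\lambda(t)\in T^*_{\xi(t)}M$, with $(p_0,\lambda(t))\neq0$, having two properties. First, $u(t)$ maximizes $vF_1(\lambda(t))-p_0|v\psi(\xi(t))|$ over $|v|\le1$. Second, for every smooth vector field $g$,
$$\frac d{dt}\langle\lambda,g\rangle=\langle\lambda,[f_0+uf_1,g]\rangle+p_0|u|\,\zeta\,L_g\psi. \tag{1}$$
Here $\zeta(t)\in[-1,1]$ equals $\operatorname{sgn}\psi(\xi(t))$ whenever $\psi(\xi(t))\neq0$.

The extremal is *normal* if $p_0=1$. In that case $u=\operatorname{sgn}F_1$ where $|F_1|>|\psi|$ (*bang arcs*), and $u=0$ where $|F_1|<|\psi|$ (*zero control arcs*).

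**Definition 2.1** A time $t_*$ is an *oscillation time* of $\xi$ if $\psi\circ\xi$ takes both signs in every left neighborhood of $t_*$, or in every right neighborhood. An *excursion* is an interval on whose interior $\psi\circ\xi\ne0$ and at whose two endpoints $\psi\circ\xi=0$.

If there are no oscillation times, then by compactness $[0,T]$ splits into finitely many intervals on each of which $\psi\circ\xi\ge0$ or $\psi\circ\xi\le0$. We then say that $\psi$ *changes sign finitely many times* along $\xi$.

### 2.3 Assumptions

These assumptions are used only for the finiteness results.

**Assumption 1** Either $M,f_0,f_1,\psi$ are real analytic, or for every $x\in M$ and every $f\in\{f_0,f_0+f_1,f_0-f_1\}$ there is $k\ge0$ such that $L_f^k\psi(x)\ne0$.

**Assumption 2** We have $n\le2$ and $\mathcal C=\emptyset$. If $n=2$, the set
$$\mathcal N=\{\psi=0,\ f_1\ne0,\ f_1\wedge[f_0,f_1]=0\}$$
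is discrete, and at its points $f_0\wedge f_1\ne0$ and $f_1\wedge[f_0\pm f_1,[f_0,f_1]]\ne0$.

By Thom's transversality theorem, Assumption 1 is generic in every dimension, and Assumption 2 is generic for $n\le2$. Indeed, the equations $\psi=L_f\psi=\dots=L_f^n\psi=0$ have codimension $n+1$ in the space of jets. The equations of $\mathcal N$ have codimension two. Those of $\mathcal C$, and each degeneracy excluded on $\mathcal N$, have codimension three.

## 3 Sign Changes along Extremals

**Theorem 3.1** *Let Assumption 1 hold, and let $\xi$ be the projection of a normal extremal. If $t_*$ is an oscillation time of $\xi$, then $\xi(t_*)\in\mathcal C$.*

*Proof* Reversing time if necessary, we may suppose that $t_*=0$ and that the sign changes accumulate from the right. Along the extremal, put
$$\varphi=\psi(\xi),\qquad F=F_1(\lambda),\qquad A=F_{01}(\lambda),\qquad B=L_{f_0}\psi(\xi),\qquad D=L_{f_1}\psi(\xi).$$
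Then $\varphi(0)=0$ and
$$\dot\varphi=B+uD,\qquad \dot F=A+|u|\zeta D .$$
Since $\varphi$ is not strictly monotone near $0$, we have $|B(0)|\le|D(0)|$.

Suppose that $\xi(0)\notin\mathcal C$, so that $D(0)\neq0$. Using the symmetries $\psi\mapsto-\psi$ and $(f_1,u)\mapsto(-f_1,-u)$, we may assume $D(0)>0$ and $B(0)\ge0$. Thus $B+D>0$ near $0$. All times below are small and positive.

*Step 1: $\beta:=B-D$ is negative at the zeros of $\varphi$.* This is clear if $\beta(0)<0$. Otherwise, let $\beta^0$ be the value of $L_{f_0-f_1}\psi$ along the integral curve of $f_0-f_1$ from $\xi(0)$, and let $V(t)=\int_0^t(1+u)$. Gronwall's lemma gives $|\beta-\beta^0|\le CV$.

Since $\dot\varphi=\beta+(1+u)D$, at a zero $t$ of $\varphi$ we have
$$0\le V(t)\le-C\int_0^t\beta\le C\int_0^t|\beta^0|+CtV(t).$$
Hence $V(t)\le C\int_0^t|\beta^0|$. If $\beta^0\equiv0$, this gives $u\equiv-1$ and $\varphi\equiv0$ on $[0,t]$, which is excluded.

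By Assumption 1, then, $\beta^0(r)=cr^j+O(r^{j+1})$ with $c\ne0$. It follows that $\beta(r)=cr^j+O(t^{j+1})$ on $[0,t]$. As $\int_0^t\beta\le0$, we get $c<0$, and so $\beta(t)<0$.

*Step 2: an inequality on each excursion.* Near a zero of $\varphi$ at which $F>0$, we have $u=1$ and $\varphi$ is strictly increasing. Near a zero at which $F<0$, we have $u=-1$, and $\varphi$ is strictly decreasing by Step 1.

Hence $F(t_1)\ge0\ge F(t_2)$ for a positive excursion $[t_1,t_2]$, and the opposite inequalities hold for a negative one. In both cases $\int_{t_1}^{t_2}(B+uD)=0$. Integrating $\dot F$, we obtain
$$\mp\int_{t_1}^{t_2}A\ \ge\ \int_{t_1}^{t_2}|u|D\ \ge\ \Big|\int_{t_1}^{t_2}B\Big|, \tag{2}$$
with the upper sign for positive excursions.

*Step 3: conclusion.* Let $U(t)=\int_0^t|u|$. Almost everywhere on $\{\varphi=0\}$ we have $|u|D=|B|$. Together with (2), this gives $U(t)\le C\int_0^t(|A|+|B|)$ at every zero $t$ of $\varphi$.

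Let $A^0,B^0$ be the values of $F_{01}$ and $L_{f_0}\psi$ along the Hamiltonian flow of $F_0$ from $\lambda(0)$. By (1) and Gronwall's lemma, $|A-A^0|+|B-B^0|\le CU$. So at the zeros of $\varphi$,
$$U(t)\le C\int_0^t(|A^0|+|B^0|).$$
If $A^0\equiv B^0\equiv0$, then $u\equiv0$ and $\varphi\equiv0$, which is excluded. By Assumption 1, therefore,
$$(A^0,B^0)(r)=(A_j,B_j)r^j+O(r^{j+1})\quad\text{for some } j\ge0 \text{ and } (A_j,B_j)\ne0.$$
On an excursion $[t_1,t_2]$ we then have $(A,B)(r)=(A_j,B_j)r^j+O(t_2^{j+1})$, while
$$\int_{t_1}^{t_2}r^j\,dr\ge\frac{(t_2-t_1)\,t_2^j}{j+1}.$$
Divide (2) by this integral and let $t_2\to0$, along excursions of each sign. We find $-A_j\ge|B_j|$ and $A_j\ge|B_j|$. Thus $A_j=B_j=0$, a contradiction. ∎

**Theorem 3.2** *Under Assumptions 1 and 2, $\psi$ changes sign finitely many times along every extremal. In particular, for $n\le2$ and generic $(f_0,f_1,\psi)$, this holds along every minimizer of* (P), *for all $x_0,x_f,T$.*

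*Proof* Normal extremals are covered by Theorem 3.1. Let $p_0=0$, and suppose that $t_*$ is an oscillation time. Let $I$ be a small one-sided neighborhood in which the sign changes accumulate, and put $x_*=\xi(t_*)$. As before $|L_{f_0}\psi|\le|L_{f_1}\psi|$ at $x_*$, so $\mathcal C=\emptyset$ gives $f_1(x_*)\ne0$.

By Assumption 1, $u$ is not constantly $1$ or $-1$ on $I$. Since $u=\operatorname{sgn}F_1$ where $F_1\neq0$, and $\dot F_1=F_{01}$, both $F_1$ and $F_{01}$ vanish at $t_*$. This forces $n=2$ and $x_*\in\mathcal N$. Moreover, the two numbers $\langle\lambda,[f_0\pm f_1,[f_0,f_1]]\rangle$ are nonzero near $t_*$.

By [5, Theorem 17], along an extremal with $p_0=0$ the times at which $u$ fails to be smooth can accumulate only where one of these two numbers vanishes. So $u$ is smooth on $I$.

Near a time of $I$ at which $|u|=1$ we have $\ddot F_1\ne0$, so the zeros of $F_1$ are isolated and $|u|=1$ there. Thus $\{|u|=1\}$ is open and closed in $I$, and it must be empty.

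Consequently $F_1\equiv F_{01}\equiv0$ on $I$. Every zero of $\psi\circ\xi$ in $I$ therefore corresponds to a point of $\mathcal N$, which must be $x_*$. But $\xi$ cannot return to $x_*$ in a short time, because $f_0\wedge f_1\neq0$ there. ∎

## 4 A Reference Problem and Its Perturbations

### 4.1 The Model Lagrangian

Let $0<\nu\le10^{-6}$, $q=1+\nu$ and $a=\nu/16$. The *model system*, with independent variable $s$, is
$$y'=u-\tfrac12,\qquad z'=y,\qquad |u|\le1. \tag{3}$$
We set $\rho=(y^2+|z|)^{1/2}$ and, for $\mu\in\mathbb R$,
$$\psi_\mu=z+qy^2+\mu y,\qquad \ell_\mu=2(u\psi_\mu)_+-a(1+\nu^2-u)\psi_\mu .$$
In this section and the next, $c$ and $C$ denote positive constants depending only on $\nu$. Note that
$$|\ell_\mu-\ell_{\bar\mu}|\le3|\mu-\bar\mu|\,|y|. \tag{4}$$

The system is invariant under the dilations $(s,y,z)\mapsto(hs,hy,h^2z)$. Hence any point with $\rho\le r$ can be joined to the origin, in either direction, in time at most $Cr$ and within $\{\rho\le Cr\}$.

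We shall take $\mu=\kappa s$, with $0<\kappa<\nu/2$. With $Q=yz+qy^3/3+\kappa sy^2/2$, the following identities hold along (3):
$$(u-\tfrac12)\psi_{\kappa s}=Q'-(1+\tfrac\kappa2)y^2,\qquad \psi_{\kappa s}=(1-\kappa)z+qy^2+(\kappa sz)'. \tag{5}$$
Since $2(u\psi)_+=|u\psi|+u\psi$, they give
$$\ell_{\kappa s}=|u\psi_{\kappa s}|+P+\Gamma', \tag{6}$$
where
$$e=\tfrac{1-a}2-a\nu^2,\qquad P=e\big((1-\kappa)z+qy^2\big)-(1+a)(1+\tfrac\kappa2)y^2,\qquad \Gamma=(1+a)Q+e\kappa sz .$$

The next three lemmas are proved in Appendix A. The first and the third are pointwise inequalities, in which a prime is the derivative along (3).

**Lemma 4.1** *There is a $C^1$ function $S(y,z)$, with $|S|\le C\rho^3$, such that $\ell_\mu\ge S'+c\rho^2-C\mu^2$ for all $\mu$.*

**Lemma 4.2** *If $\nu$ is small enough, there is $\Theta>0$ with the following property. For every $\mu\ne0$, the system* (3) *has a loop from the origin to the origin, of duration $\Theta|\mu|$, along which $\rho\le C|\mu|$ and the mean value of $\ell_\mu$ is at most $-\mu^2/1200$.*

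**Lemma 4.3** *Where $\psi_{\kappa s}\le0$ we have $\ell_{\kappa s}\ge0$. There is a $C^1$ function $\widetilde S(s,y,z)$, with $|\widetilde S|\le C(\rho^3+\kappa|s|\rho^2)$, such that $\ell_{\kappa s}\ge\widetilde S'-6\nu\kappa^2s^2$ where $\psi_{\kappa s}\ge0$.*

### 4.2 Construction of the Reference Problem

We now realize the term $P$ in (6) through the constraint on the final time. Let $n\ge3$ and $x=(s,y,z,w)\in\mathbb R^n$, with $w\in\mathbb R^{n-3}$. Choose smooth functions of $s$ as follows:

- $\chi$ takes values in $[0,1]$, equals $1$ for $s\le3/2$ and vanishes for $s\ge2$;
- $\eta\ge0$ is positive exactly on $(1,2)$;
- $b\ge0$ and $W_1,\dots,W_{n-3}$ are supported in $(2,3)$, and $b'',W_1,\dots,W_{n-3}$ are linearly independent.

For large constants $K$ and $H$, define
$$\widehat G_0=\partial_s-\tfrac12\partial_y+y\,\partial_z+z\sum_jW_j\partial_{w_j},\qquad \widehat G_1=\partial_y,\qquad \widehat\Psi=\chi\psi_{\kappa s}+Kb,$$
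$$\Pi=\chi P+K\eta\,(y^2+z^2)+Kb'y,\qquad \tau=1+\Pi/H .$$

Let $\widehat x_0=(-\frac34,0,0,0)$. Let $\mathcal B$ be a compact box whose interior contains all trajectories of $\widehat G_0+u\widehat G_1$ from $\widehat x_0$, up to $s=4$. Given $K$, take $H$ so large that $|\tau-1|\le1/16$ on $\mathcal B$. The *reference data* are
$$\widehat f_i=\widehat G_i/\tau,\qquad\widehat\psi=\widehat\Psi/\tau,\qquad\widehat x_0,\qquad\widehat x_f=(3,0,0,0),\qquad\widehat T=15/4 .$$
We place $\mathcal B$ in a chart of $M$ and extend the data smoothly in any way.

Consider data $(f_0,f_1,\psi,x_0,x_f,T)$ within distance $\varepsilon$ of the reference data, where fields and weights are compared in $C^{10}(\mathcal B)$. For small $\varepsilon$, all trajectories from $x_0$ stay in $\mathcal B$ up to time $T$.

The constants are chosen in the order $\nu,\kappa,K,H,\varepsilon$. The constant in a term $O(\varepsilon\,\cdot)$ may depend on $\nu,\kappa,K,H$.

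Keeping the function $\tau$ fixed, define on the space of pairs $(x,t)$
$$G_0=\tau(f_0+\partial_t),\qquad G_1=\tau f_1,\qquad Y_u=G_0+uG_1,\qquad\Psi=\tau\psi,\qquad\omega=H(t-s-\tfrac34).$$
With the new time $d\sigma=dt/\tau$, trajectories follow $Y_u$ and the cost is $\int|u\Psi|\,d\sigma$. For the reference data, in the coordinates $(x,\omega)$, we have $G_0=\widehat G_0+\Pi\partial_\omega$ and $G_1=\widehat G_1$.

**Lemma 4.4** *One can add to $s,y,z,w,\omega$ functions of $x$ that are $O(\varepsilon)$ in $C^4$, so that the following holds in the new coordinates. The point $(x_f,T)$ is $(3,0,\dots,0)$. In the region $\{s\le1\}$ we have $\Psi=\psi_{\kappa s}$ and $\mathcal C=\{s=y=z=0\}$, and, with $R=|s|+\rho$,*
$$\begin{gathered}Y_us=1+O(\varepsilon),\qquad Y_uy=u-\tfrac12+O(\varepsilon),\qquad Y_uz=y+O(\varepsilon R),\\ Y_uw=O(\varepsilon R^2),\qquad Y_u\omega=P+O(\varepsilon R^2).\end{gathered} \tag{7}$$

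The proof is in Appendix B. From now on we use these coordinates, in which the fields and $\Psi$ are independent of $\omega$ and $O(\varepsilon)$-close in $C^3$ to the reference ones.

### 4.3 Removal of the Constraints on $w$ and $\omega$

We parametrize trajectories by $s\in[s_0,3]$, where $s_0=-\frac34+O(\varepsilon)$. For an interval $I$ of values of $s$, put
$$\mathcal J_I=\int_I|u\Psi|\,d\sigma+(\text{increment of }\omega\text{ over }I).$$
Problem (P) fixes both end values of $\omega$, so it is equivalent to the minimization of $\mathcal J_{[s_0,3]}$. The region $2\le s\le3$ is designed to absorb errors in $w$ and $\omega$ at almost no cost.

**Proposition 4.5** *If $K$ is large and $\varepsilon$ is small, then* (P) *has a minimizer, and every minimizer has the following properties.*

*(i) $\rho\le\kappa$ at $s=1$.*

*(ii) Let $I=[\alpha,\beta]\subset[s_0,1]$. Consider a trajectory on $I$ with the same state as the minimizer at $\alpha$, and the same $y,z$ at $\beta$. Let $d=|\delta w(\beta)|+|\delta\omega(\beta)|$ be the discrepancy in the other coordinates. Then*
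$$\mathcal J_I(\text{minimizer})\le\mathcal J_I(\text{competitor})+O(\varepsilon d).$$

*Proof* *The last region.* Put $Z=(y,z,w,\omega/K)\in\mathbb R^n$ and $v=u-\frac12$. On $[2,3]$ the reference system is
$$y'=v,\qquad z'=y,\qquad w_j'=W_jz,\qquad(\omega/K)'=b'y.$$
Its endpoint map $E(Z(2),v)=Z(3)$ is linear and independent of $K$ and $H$. The components of $E(0,\cdot)$ are integrals of $v$ against $1$, against $3-s$, and against kernels with second derivatives $W_j$ and $-b''$. These kernels are linearly independent.

We can therefore choose bounded functions $v_\gamma$, linear in $\gamma\in\mathbb R^n$, with $E(0,v_\gamma)=\gamma$. Fix $r,r_0>0$ such that $|v_\gamma|\le\frac12$ for $|\gamma|\le r$, and $|E(Z,0)|\le r/2$ for $|Z|\le r_0$.

For the reference system we also have $|u|b+b'y=(by)'+b/2+2bu_-$. Hence, for the perturbed system,
$$Z(3)=E(Z(2),v)+\mathcal R,\qquad \mathcal J_{[2,3]}=\frac K2\int b+2K\int bu_-+\mathcal R_0. \tag{8}$$
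The remainders $\mathcal R,\mathcal R_0$ are $O(\varepsilon)$, and they are $O(\varepsilon)$-Lipschitz in $(Z(2),u)\in\mathbb R^n\times L^\infty$. For $\mathcal R_0$ this uses the fact that $\widehat\Psi=Kb(s)$ does not depend on $Z$ in this region.

*Existence and (i).* Use $u=\frac12$ on $[s_0,2]$ and $v=v_\gamma$ on $[2,3]$. Then $Z(3)=\gamma+O(\varepsilon)$, and Brouwer's theorem gives a $\gamma$ with $Z(3)=0$. This admissible trajectory has cost $\frac K2\int b+O(\varepsilon)$. A minimizer exists by Filippov's theorem, and by (8) it satisfies $\mathcal J_{[s_0,2]}\le O(\varepsilon)$.

On $[s_0,2]$, the functions $y,z$, their Lipschitz constants and $\chi P$ are bounded independently of $K$. It follows that
$$K\int_1^2\eta\,(y^2+z^2)\,ds\le C,\qquad|\omega(2)|\le C,\qquad w(2)=O(\varepsilon).$$
By the Arzelà–Ascoli theorem, $\max_{[1,2]}\rho$ is as small as we wish when $K$ is large. This gives (i), and also $|Z(2)|\le r_0/2$.

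*Proof of (ii).* Continue the competitor up to $s=2$ with the control of the minimizer. For $s\le2$, the reference fields and weight do not depend on $w$ and $\omega$. By Gronwall's lemma, the differences in $y,z,\Psi$ on $[\beta,2]$ are $O(\varepsilon d)$, and those in $w,\omega$ change by $O(\varepsilon d)$. So the two values of $\mathcal J_{[\beta,2]}$ differ by $O(\varepsilon d)$.

Let $Z$ and $Z+\delta Z$ be the two states at $s=2$. Then $|\delta Z|\le Cd$. Since $\delta w(\beta)=O(\varepsilon)$ and $|\delta\omega(\beta)|\le C$, we also have $|\delta Z|\le r_0/2$ for large $K$.

If $\delta Z=0$ we are done. Otherwise set $\theta=2|\delta Z|/r_0\in(0,1]$. Let $v$ be the shifted control of the minimizer on $[2,3]$, and give the competitor the control $(1-\theta)v+\theta v_\gamma$. The minimizer ends at $0$, so by (8) the competitor ends at
$$\theta\big(\gamma+E(Z+\delta Z/\theta,0)+O(\varepsilon)\big).$$
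As $|Z+\delta Z/\theta|\le r_0$, Brouwer's theorem gives $|\gamma|\le r$ for which this vanishes.

Because $\frac12+v_\gamma\ge0$, the change of control does not increase $u_-$. Thus $\mathcal J_{[2,3]}$ increases by at most $O(\varepsilon\theta)=O(\varepsilon d)$. The extended competitor is admissible, and minimality gives (ii). ∎

## 5 Main Result

**Theorem 5.1** *Let $\dim M=n\ge3$. There is a nonempty set $\mathcal U$ of smooth data $(f_0,f_1,\psi,x_0,x_f,T)$, open with respect to $C^{10}$ convergence on a compact subset of $M$, with the following properties. For all data in $\mathcal U$, problem* (P) *has a minimizer. For every minimizer $(\xi,u)$ there is $t_*\in(0,T)$ such that:*

1. *$\xi(t_*)\in\mathcal C$. If $n=3$, this point depends only on $(f_0,f_1,\psi)$.*
2. *For all small $\delta>0$, the function $\psi\circ\xi$ takes both signs in $[t_*-\delta,\,t_*-\delta/32]$ and in $[t_*+\delta/32,\,t_*+\delta]$.*
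3. *Every one-sided neighborhood of $t_*$ contains infinitely many junctions between a bang arc and a zero control arc. In particular, $u$ has infinite total variation.*

The set $\mathcal U$ is also open in the Whitney topology. For $M=\mathbb R^n$ it contains polynomial data.

We take for $\mathcal U$ a small neighborhood of the reference data. The proof relies on the following comparison, which is uniform over all scales.

**Proposition 5.2** *Let $0<h\le1$ and $[\alpha,\beta]\subset[-1,1]$, with $h\alpha\ge s_0$. Rescale a minimizer as $(y(hs)/h,\ z(hs)/h^2,\ u(hs))$, and suppose that $\rho(\alpha)\le1$ after rescaling. Then on $[\alpha,\beta]$ the rescaled curve is bounded and solves* (3) *up to errors $O(\varepsilon)$. Moreover,*
$$\int_\alpha^\beta\ell_{\kappa s}(\text{minimizer})\,ds\le\int_\alpha^\beta\ell_{\kappa s}(\text{model})\,ds+O(\varepsilon) \tag{9}$$
*for every solution of* (3) *that has the same endpoints and has $u=\frac12$ on a subinterval of length $1/16$. All the bounds are independent of $h$.*

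*Proof* By (7), every rescaled trajectory with the given initial state is bounded on $[\alpha,\beta]$ and solves (3) up to $O(\varepsilon)$. The increments of $w$ and $\omega$ along it are at most $Ch^3$. By (6),
$$h^{-3}\mathcal J_{[h\alpha,h\beta]}=\int_\alpha^\beta\ell_{\kappa s}\,ds-[\Gamma]_\alpha^\beta+O(\varepsilon).$$

Take the control of the model solution. On the subinterval where it equals $\frac12$, add a function depending linearly on $\gamma\in\mathbb R^2$, chosen to displace the endpoint of (3) by $\gamma$. The true endpoint then misses the target by $\gamma+O(\varepsilon)$. Brouwer's theorem gives $\gamma=O(\varepsilon)$ for which the target is reached.

This competitor, and its control, are $O(\varepsilon)$-close to the model ones. Apply Proposition 4.5(ii) with $d\le Ch^3$. The terms $[\Gamma]$ cancel, and (9) follows. ∎

*Proof of Theorem 5.1* Minimizers exist by Proposition 4.5. We fix one of them.

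**Step 1: passage through $\mathcal C$.** Let $N\ge1$ be a constant depending only on $\nu$, to be chosen below. Take $\kappa$ so small that $N^3\kappa\le1$, and that points with $\rho\le N\kappa$ can be joined to the origin in time $1/16$. We claim that for every $k\ge0$, with $h=2^{-k}$, there are
$$\alpha_k\in[-h,-h/2],\qquad\beta_k\in[h/2,h],\qquad\text{with}\quad\rho(\alpha_k),\ \rho(\beta_k)\le N\kappa h. \tag{10}$$
For $k=0$ take $\alpha_0=s_0$ and $\beta_0=1$, using Proposition 4.5(i).

Assume (10) for some $k$, and rescale $[\alpha_k,\beta_k]$ by $h$. Consider the model solution that goes to the origin, rests there with $u=\frac12$, and then goes to the required endpoint. Its cost is at most $CN^3\kappa^3$. Lemma 4.1 and (9) give
$$c\int\rho^2\,ds\le C\kappa^2+CN^3\kappa^3+O(\varepsilon).$$
For small $\varepsilon$, therefore, $\int\rho^2\,ds\le C_1\kappa^2$, where $C_1\ge1$ depends only on $\nu$.

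Choose $N=4\sqrt{C_1}$. Each of the intervals $[-\frac12,-\frac14]$ and $[\frac14,\frac12]$ then contains a point where $\rho\le N\kappa/2$. This is (10) for $k+1$.

By continuity, $y=z=0$ at $s=0$. Let $t_*$ be the corresponding time. Assertion 1 follows from Lemma 4.4.

**Step 2: sign changes.** Rescale $[\alpha_k,\alpha_{k+2}]$ by $h=2^{-k}$. The resulting interval lies in $[-1,-\frac18]$ and contains $[-\frac12,-\frac14]$, and $\rho\le N\kappa$ at its ends.

We modify the model solution used above by inserting loops in $[-\frac7{16},-\frac38]$. Starting from $-\frac7{16}$, we concatenate the loops of Lemma 4.2, each with $\mu$ equal to the value of $\kappa s$ at its start. They fill this interval up to a remainder of length at most $C\kappa$. The solution still rests on $[-\frac38,-\frac5{16}]$.

During one loop, $|\kappa s-\mu|\le C\kappa^2$ and $\rho\le C\kappa$. By (4), $|\ell_{\kappa s}-\ell_\mu|\le C\kappa^3$. Thus (9) gives, for the minimizer,
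$$\int\ell_{\kappa s}\,ds\le-\frac1{16}\Big(\frac38\Big)^2\frac{\kappa^2}{1200}+C\kappa^3+O(\varepsilon)\le-7\cdot10^{-6}\kappa^2+C\kappa^3+O(\varepsilon).$$
If $\Psi$ did not take both signs on the interval, Lemma 4.3 would give
$$\int\ell_{\kappa s}\,ds\ge-6\nu\kappa^2-C\kappa^3-O(\varepsilon).$$
Since $\nu\le10^{-6}$, these inequalities are incompatible when $\kappa$, and then $\varepsilon$, are small enough. The smallness required does not depend on $k$.

The same argument applies to $[\beta_{k+2},\beta_k]$. So $\Psi$ takes both signs in each component of $\{2^{-k-3}\le|s|\le2^{-k}\}$. As $7/8\le dt/ds\le9/8$, assertion 2 follows.

**Step 3: switchings.** We work on $\{s_0\le s\le1\}$, and a dot now denotes $d/d\sigma$. For the reference data, $Y_u^2\Psi=(u-\frac12)(2qu-\nu+2\kappa)$, which is positive for $u=-1,0,1$. Hence, for small $\varepsilon$,
$$\Psi\text{ is strictly convex in }\sigma\text{ along every arc with }u\equiv-1,\ u\equiv0\text{ or }u\equiv1. \tag{11}$$

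By Proposition 4.5(ii), our trajectory minimizes $\mathcal J_{[s_0,1]}+C_*\varepsilon(|\delta w|+|\delta\omega|)$ for some constant $C_*$. In this problem the initial state and the final values of $s,y,z$ are fixed, and the final value of $\sigma$ is free.

Apply the maximum principle [9, Theorem 22.26], in the free-time form obtained by reparametrizing time. We get multipliers $(p_0,p)\ne0$, with $p_0\in\{0,1\}$, that satisfy (1) for $G_0,G_1,\Psi$, and
$$\max_{|v|\le1}\big(\langle p,Y_v\rangle-p_0|v\Psi|\big)=0. \tag{12}$$
At the final point, $p_w=O(\varepsilon)p_0$ and $p_\omega=-p_0+O(\varepsilon)p_0$.

The component $p_\omega$ is constant, and $\dot p_w=O(\varepsilon)(|p|+p_0)$. The values of $|p|+p_0$ at different times are comparable, by Gronwall's lemma. So $p_w=O(\varepsilon)(|p|+p_0)$ at all times.

Put $\Phi_\pm=\langle p,G_1\rangle\mp p_0\Psi$. Suppose that $p_0=1$ and $\Psi>0$. Then $u=1$ where $\Phi_+>0$, $u=-1$ where $\Phi_-<0$, and $u=0$ where $\Phi_+<0<\Phi_-$. Near a zero of $\Phi_\pm$ we have $|u|=\pm u$, so (1) gives
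$$\dot\Phi_\pm=\langle p,[G_0,G_1]\rangle\mp p_0\,G_0\Psi. \tag{13}$$
If $p_0=0$, then (13) holds at all times.

At a time when $\Phi_\pm=\dot\Phi_\pm=0$, equations (12) and (13) bound the pairings of $p$ with $G_0$, $G_1$ and $[G_0,G_1]$ by a constant times $p_0$. These three fields form a frame together with the $\partial_{w_j}$ and $\partial_\omega$. Hence, for small $\varepsilon$,
$$|p|\le C_{**}\,p_0\quad\text{at every double zero of }\Phi_\pm, \tag{14}$$
with $C_{**}$ independent of $\varepsilon$.

If $p_0=0$, then (14) shows that all zeros of $\langle p,G_1\rangle$ are simple. The control is then bang-bang with finitely many switchings, which by (11) contradicts Step 2. So $p_0=1$.

Now consider the interior of a positive excursion. Near a double zero of $\Phi_\pm$, the covector $p$ is bounded by (14), and almost everywhere
$$\ddot\Phi_\pm=\langle p,[Y_u,[G_0,G_1]]\rangle+|u|\,[G_0,G_1]\Psi\mp Y_uG_0\Psi .$$
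For the reference data, $[G_0,G_1]=-\partial_z-P_y\partial_\omega$ and $G_0\Psi=(\kappa-\nu)y-\kappa s/2$. Since $p_\omega=-1+O(\varepsilon)$, we obtain
$$\ddot\Phi_\pm=-e+(2eq-2-2a\pm\nu)(u-\tfrac12)\mp u+O(\kappa)+O(\varepsilon).$$
Up to terms $O(\nu^2)+O(\kappa)+O(\varepsilon)$, this reads
$$\begin{aligned}\ddot\Phi_+&=-(2-2\nu+3a)u-\nu+2a\le-7\nu/8&&\text{for }u\ge0,\\ \ddot\Phi_-&=2a-3au\ge\nu/8&&\text{for }u\le0.\end{aligned}$$
The constants in $O(\nu^2)$ and $O(\kappa)$ are absolute. So, for our order of choice of the parameters, $\ddot\Phi_\pm$ has a strict constant sign near a double zero. All zeros of $\Phi_\pm$ inside the excursion are therefore isolated.

It follows that $u$ is locally piecewise constant there, with values in $\{-1,0,1\}$. It cannot jump between $1$ and $-1$, because $\Phi_--\Phi_+=2\Psi>0$. It cannot be constant either, by (11), because $\Psi$ is positive inside the excursion and vanishes at both ends.

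Thus every positive excursion in $\{s_0\le s\le1\}$ contains a junction between a bang arc and a zero control arc. By Step 2, such excursions accumulate at $t_*$ from both sides. This proves assertion 3. ∎

## 6 An Example

Consider the minimization of the absolute work $\int_0^T|ux_2|\,dt$ for
$$\dot x_1=x_2,\qquad\dot x_2=g(x_1,x_2)+u,\qquad|u|\le1,$$
where $g$ is real analytic. The vehicle model treated in [7] corresponds to $g=-\alpha x_2$.

Here $\psi=x_2$ and $L_{f_1}\psi=1$, so $\mathcal C=\emptyset$. The fields $f_1$ and $[f_0,f_1]$ are everywhere independent, so $\mathcal N=\emptyset$. Assumptions 1 and 2 hold.

By Theorem 3.2, for every analytic $g$ and all boundary data, every minimizer reverses its direction of motion only finitely many times. No transversality is required, and the minimizer may contain intervals of rest.

## 7 Conclusions

Finiteness of the number of sign changes of the weight along minimizers is a generic property of (P) exactly in dimensions one and two. For analytic or generic data, the only obstruction along normal extremals is the characteristic set. From dimension three on, this set can attract all the minimizers of an open family of problems. Optimality conditions that require finitely many arcs or crossings apply to no minimizer of that family.

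The open set of Theorem 5.1 is a small neighborhood of a problem built for the purpose, and we have not classified the characteristic points that attract minimizers. Theorem 3.2 counts the sign changes of the weight. Whether generic planar problems also have finitely many switchings of the control is not decided here.

## Appendix A: Details on the Model Lagrangian

*Proof of Lemma 4.1* Write $\psi=\psi_0$, so that $\psi'=y(2qu-\nu)$. Define
$$S_0=\frac{y\,\psi_+^2}{y^2+\psi_+/(2\nu)},$$
with $S_0=0$ at the origin. This function is $C^1$ and vanishes for $\psi\le0$.

For $\psi>0$, let $\theta=y^2/(y^2+\psi/(2\nu))\in[0,1]$. In the variables $(y,\psi)$ we have
$$y\,\partial_\psi S_0=\psi\theta(1+\theta),\qquad\partial_yS_0=2\nu\psi(1-\theta)(1-2\theta).$$
With $\Lambda=1-2\theta+3\theta^2\in[\frac23,2]$, this gives
$$S_0'=-\nu\Lambda\psi+2u\psi\big(\theta(1+\theta)+\nu\Lambda\big)\le-\tfrac23\nu\psi+4q\,u_+\psi .$$
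Hence $2u_+\psi_+\ge S_0'/(2q)+4a\psi_+$, and
$$\ell_0\ge2u_+\psi_+-3a\psi_++a\nu^2\psi_-\ge\frac{S_0'}{2q}+a\nu^2|\psi| .$$
By (5) with $\kappa=0$, we have $y^2\le(yz+qy^3/3)'+\frac32|\psi|$. Also $\rho^2\le|\psi|+(1+q)y^2$. Therefore
$$\ell_0\ge S'+\frac{a\nu^2}{5}\rho^2,\qquad S=\frac{S_0}{2q}-\frac{a\nu^2(1+q)}5\Big(yz+\frac{qy^3}3\Big).$$
Clearly $|S|\le C\rho^3$. The lemma follows from (4) and Young's inequality. ∎

*Proof of Lemma 4.2* By the dilations, and by the time reversal $(s,y,z,\mu)\mapsto(-s,-y,z,-\mu)$, it suffices to take $\mu=1$. Write $\psi=\psi_1$. In this proof, the constants in $O(\cdot)$ do not depend on $\nu$.

Along the arcs $u=-1$, $u=0$ and $u=1$, the weight equals, up to an additive constant,
$$(\tfrac23+\nu)y^2+y,\qquad\nu y^2+y,\qquad(2+\nu)y^2+y,$$
respectively. Put
$$y_1=-\sqrt{\frac3{8\nu}},\qquad y_2=-\frac1{2\nu},\qquad y_3=\frac1{2\nu}-\frac1{2+\nu}.$$
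The loop consists of five arcs.

1. Use $u=-1$ from the origin to $y=y_1$, where $\psi=\nu(y_1-y_2)^2$. We have $\ell_1\le0$ where $\psi\ge0$, and $\psi<0$ only for $|y|\le3/2$. The cost is at most $O(1)$.
2. Use $u=0$ until $y=y_2$. Here $\psi=\nu(y-y_2)^2$ and $\ell_1\le-a\psi$. The cost is at most $-\frac23a\nu(y_1-y_2)^3=-\frac{1+o(1)}{192\,\nu}$ as $\nu\to0$.
3. Use $u=1$ until $y=y_3$. Here $\psi=(2+\nu)(y-y_2)(y-y_3)\le0$ and $\ell_1=a\nu^2|\psi|$. The cost is $O(1)$.
4. Use $u=\frac12-\frac y{2qy+1}$ until $y=1$. This keeps $\psi=0$, so the cost is zero. Moreover $y'\le-\frac14$.
5. Return from $(1,-q-1)$ to the origin, with duration and cost $O(1)$.

The first two arcs together last at most $1/\nu$, and the third and fourth at most $2/\nu$ each. For small $\nu$, the total duration $\Theta$ is at most $6/\nu$ and the total cost is at most $-1/(200\nu)$. The mean cost is therefore at most $-1/1200$. ∎

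*Proof of Lemma 4.3* Write $\mu=\kappa s$ and $\psi=\psi_\mu$. The first assertion is immediate. Let $\psi\ge0$, and note that
$$\psi'=y(2qu-\nu+\kappa)+\mu(u-\tfrac12).$$
Define $\theta=y^2/(y^2+18|\psi|)$ and $\Sigma=y\psi\theta$, both zero when $y=\psi=0$. The function $\Sigma$ is $C^1$ in $(y,\psi)$, with
$$\partial_\psi\Sigma=y\theta^2,\qquad0\le\partial_y\Sigma=\psi\theta(3-2\theta)\le y^2/6 .$$
Computing $\Sigma'$, we find
$$2q\,\theta^2y^2u\le\Sigma'+(\nu+\tfrac14)y^2+\tfrac32|\mu y| .$$
We also have
$$(1-\theta^2)y^2u\le2(1-\theta)y^2u_+\le36u_+\psi,\qquad \tfrac12y^2=y^2u-(y^3/3)' .$$
Combining these relations with $\frac34|\mu y|\le y^2/16+9\mu^2/4$, we obtain
$$y^2\le S_1'+144u_+\psi+9\mu^2,\qquad S_1=\frac{2\Sigma}q-\frac{4y^3}3 .$$
By (5),
$$\psi\le2u_+\psi+3y^2-2Q'\le434u_+\psi+27\mu^2+(3S_1-2Q)' .$$
Finally $\ell_\mu\ge2u_+\psi-3a\psi$. Since $1302a\le2$ and $81a\le6\nu$, the lemma holds with $\widetilde S=-3a(3S_1-2Q)$. ∎

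## Appendix B: Details on the Adapted Coordinates

*Proof of Lemma 4.4* For the reference data and $s\le3/2$ we have
$$\Psi=z+qy^2+\kappa sy,\qquad Y_{1/2}\Psi=(1+\kappa)y,\qquad G_1\Psi=2qy+\kappa s. \tag{15}$$
For the perturbed data, let $\Delta_0$ and $\Delta_1$ be the differences between $Y_{1/2}\Psi$, $G_1\Psi$ and their reference values. Define
$$\tilde y=y+\frac{\Delta_0}{1+\kappa},\qquad\tilde s=s+\frac{\Delta_1-2q(\tilde y-y)}\kappa,$$
$$\tilde z=z+(\Psi-\widehat\Psi)+q(y^2-\tilde y^2)+\kappa(sy-\tilde s\tilde y).$$
This change is $O(\varepsilon)$, and we drop the tildes. Now (15) holds exactly for the perturbed data in $\{s\le1\}$.

This identifies $\Psi$ and $\mathcal C$. The estimates for $Y_us$ and $Y_uy$ follow from closeness to the reference data. Then (15) gives
$$Y_uz=Y_u\Psi-(2qy+\kappa s)Y_uy-\kappa y\,Y_us=y+O(\varepsilon R).$$

It remains to correct $w$ and $\omega$. Let $(g_0,g_1)$ be one of the pairs $(G_0w_j,G_1w_j)$ or $(G_0\omega-P,\,G_1\omega)$. These are functions of $x$, and they are $O(\varepsilon)$ in $C^8$ on $\{s\le1\}$. We look for a function
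$$k=c_1s+c_2y+c_3s^2+c_4sy+c_5y^2+c_6z,\qquad c_j=c_j(w)=O(\varepsilon),$$
such that $G_ik=g_i+O(\varepsilon R^2)$ for $i=0,1$. Since $z=O(R^2)$, it suffices to match the values on $\mathcal C$ and the derivatives in $s$ and $y$ there.

The values on $\mathcal C$ determine $c_1$ and $c_2$. Indeed, the matrix $(G_is,G_iy)_{i=0,1}$ is invertible, and $G_i$ applied to the last four terms of $k$ vanishes on $\mathcal C$.

The four derivatives then give a linear algebraic system for $c_3,\dots,c_6$, because the derivatives of these coefficients contribute only terms $O(\varepsilon R^2)$. For the reference data, the pair $(Y_{1/2},G_1)$ sends $s^2,\ sy,\ y^2,\ z$ to
$$(2s,0),\qquad(y,s),\qquad(0,2y),\qquad(y,0).$$
These are linearly independent, so the system is uniformly invertible for small $\varepsilon$. Its solution is $O(\varepsilon)$ in $C^6$.

Subtracting the corresponding function $k$ from each $w_j$ and from $\omega$ proves (7). A last change of size $O(\varepsilon)$, supported in $\{s>2\}$ and independent of $t$, moves $(x_f,T)$ to $(3,0,\dots,0)$. ∎
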